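# A Dichotomy for Weighted Correlation Clustering on Signed-Minor-Closed Classes of Apex-Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange et al. (2018) solve weighted correlation clustering exactly on series-parallel graphs by means of partial optimality. We extend exact solvability far beyond bounded treewidth by taking the signs of the costs into account. The problem is solvable in polynomial time on all graphs that exclude a fixed apex graph as a minor and a fixed planar signed graph as a signed minor. This yields a dichotomy for the signed-minor-closed classes that exclude an apex graph, in particular for those of planar graphs: the problem is NP-hard if the class contains all planar signed graphs, and polynomial otherwise. The degree of the polynomial depends on the excluded graphs, which is unavoidable unless FPT = W[1]. For arbitrary graphs, we obtain a partial optimality condition that generalizes edge dominance and can be checked in polynomial time on induced subgraphs of the tractable kind.

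## 1. Introduction

Weighted correlation clustering (Bansal et al., 2004) asks for a partition of the nodes of a graph that minimizes the total cost of the edges between distinct parts. Edges of positive cost are called attractive, and edges of negative cost repulsive. The problem is NP-hard already for planar graphs (Voice et al., 2012; Bachrach et al., 2013), which are the graphs that arise from superpixels in image segmentation.

Lange et al. (2018) show that an edge which dominates a cut can be fixed, and that repeated fixations solve the problem for series-parallel graphs in linear time. Dynamic programming covers every class of bounded treewidth. For minor-closed classes of unsigned graphs this is the limit, since such a class has bounded treewidth or contains all planar graphs (Robertson & Seymour, 1986). Yet treewidth ignores where the repulsive edges lie.

We make three contributions. Firstly, we solve the problem in polynomial time for graphs that exclude a fixed apex graph $J$ as a minor and a fixed planar *signed* graph $Q$ as a signed minor (Theorem 2). The condition on $J$ holds for planar graphs and for graphs of bounded genus. Both conditions hold for graphs of bounded treewidth. Neither the treewidth nor the number of repulsive edges needs to be bounded. For example, take $J=K_5$ and let $Q$ be the $K_4$ with only repulsive edges. This class already contains all series-parallel graphs, and all grids whose repulsive edges lie on the outer cycle.

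Secondly, we show that among apex-minor-free graphs, no further signed-minor-closed class is tractable unless P = NP (Corollary 2). We also show that the assumption on $J$ cannot simply be dropped, and that the exponent must depend on $J$ and $Q$ unless FPT = W[1] (Lemma 10).

Thirdly, we state a partial optimality condition for arbitrary graphs that contains both kinds of edge dominance. It can be checked in polynomial time whenever the subgraph under consideration excludes $J$ and $Q$. If the whole graph does, it detects every persistent value (Theorem 3).

The results are theoretical. Our exponents are large, and on series-parallel graphs the earlier algorithm remains faster.

## 2. Related Work

Partial optimality for weighted correlation clustering goes back to Alush & Goldberger (2012). Their conditions are generalized to dominant edges by Lange et al. (2018) and complemented by subgraph criteria by Lange et al. (2019). The cycle relaxation is exact for series-parallel graphs (Chopra, 1994), and Lange (2020) studies its exactness in terms of excluded minors of signed graphs. For bounded treewidth, see Voice et al. (2012) and Bachrach et al. (2013). Klein et al. (2015) give an approximation scheme for planar graphs.

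The closest exact algorithms concern cuts in embedded graphs. Colin de Verdière (2017) solves multicut for fixed genus and a fixed number of terminals. This covers weighted correlation clustering for fixed genus and a fixed number of repulsive edges, a case that Theorem 2 contains, with a larger exponent. Pandey & van Leeuwen (2022) allow many terminals on few faces of a planar graph, but all terminals must be separated pairwise. Provan & Burk (1999) solve a planar augmentation problem which corresponds, by duality, to mandatory repulsive edges inside one face of the attractive subgraph. We do not claim to subsume these last two results.

The marked grids of Section 5 define the bidimensionality of a node set, a parameter due to Thilikos and Wiederrecht; see Gorsky et al. (2026). Bentert et al. (2026) prove a dichotomy of the same shape as ours for finding a cycle through given terminals.

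Our algorithm borrows several ideas. Partial solutions that may overlap are from Dreyfus & Wagner (1971) and Erickson et al. (1987). Homology over $\mathbb Z_2$ is used for cuts by Chambers et al. (2009), and tree-cotree decompositions are from Eppstein (2003). We pass from surfaces to apex-minor-free graphs by the structure theorem of Dvořák & Thomas (2014).

## 3. Problem Formulations

### 3.1. Minimum Cost Multicut

Let $G=(V,E)$ be a simple graph and $c\colon E\to\mathbb Q\setminus\{0\}$. Edges of cost zero are irrelevant and omitted. Let $E^+$ and $E^-$ be the sets of attractive and repulsive edges.

A *multicut* is the set of edges between distinct parts of some partition of $V$. We identify it with its incidence vector $x\in\{0,1\}^E$. Its *clusters* are the components left by its removal. An edge set is a multicut iff no cycle contains exactly one of its edges (Chopra & Rao, 1993).

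**Definition 1.** The instance of *weighted correlation clustering* w.r.t. $G$ and $c$ is
$$\min\{c^\top x\mid x\text{ a multicut of }G\}.\tag{P}$$

The following reduction is known (Alush & Goldberger, 2012).

**Lemma 1.** *Problem (P) reduces in polynomial time to instances on 2-connected subgraphs of $G$ in which every node has an attractive edge.*

*Proof.* Edges between components of $(V,E^+)$ are repulsive, so we may cut them all and treat these components separately. The cycle condition shows that the blocks of each remaining graph are independent. Blocks with at most two nodes are trivial. Any two nodes of a block are joined by an attractive path, and this path stays in the block. □

### 3.2. Signed Minors

A *signed graph* is a simple graph whose edges are declared attractive or repulsive. A *model* of a graph $Q$ in $G$ assigns disjoint connected *branch sets* to the nodes of $Q$ such that adjacent nodes receive adjacent sets.

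**Definition 2.** A signed graph $Q$ is a *signed minor* of $G$ if it has a model in which, for every edge $uv$ of $Q$, the branch sets of $u$ and $v$ are joined by an edge with the sign of $uv$.

Thus edges of either sign may be deleted or contracted, and signs are never switched. The relation is transitive.

An *apex graph* is a graph that can be made planar by deleting at most one node. Let $J_s$ be the $s\times s$ grid together with a node adjacent to all grid nodes. Every planar graph is a minor of a grid (Robertson & Seymour, 1986). Hence every apex graph is a minor of some $J_s$, and every planar signed graph is a signed minor of some signed grid.

### 3.3. Labeling Formulation

A *labeling* is a map $\varphi\colon V\to\Lambda$. It *cuts* the edges whose ends have distinct labels, and these form a multicut. All our label sets are groups of the form $\mathbb Z_2^q$. In particular, two labels are equal iff their sum is zero.

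**Lemma 2.** *For every graph $J$ there is a group $\Lambda=\mathbb Z_2^q$, $q\ge2$, such that every multicut of a graph without a $J$ minor is the set of edges cut by a $\Lambda$-labeling.*

*Proof.* Contracting the clusters gives a graph without a $J$ minor. Such graphs have bounded average degree (Mader, 1967), and hence bounded chromatic number. Label the clusters by a proper coloring. □

A *term* with *scope* $S$ is a function $\theta\colon\Lambda^S\to\mathbb Q\cup\{\infty\}$. For $\alpha\in\Lambda^S$, let $\pi(\alpha)$ be the partition of $S$ by labels.

**Definition 3.** A term is *attractive* if $\theta(\alpha)=h(\pi(\alpha))$ for a finite-valued function $h$ on the partitions of $S$ such that $h$ vanishes on the partition that separates nothing, and
$$h(\pi)\le h(\pi')+h(\pi'')\tag{1}$$
whenever each pair separated by $\pi$ is separated by $\pi'$ or by $\pi''$.

By (1), coarsening a partition does not increase $h$. Moreover, adding the same label to all nodes does not change an attractive term, and
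$$\theta(0)=0,\qquad\theta(\alpha+\alpha')\le\theta(\alpha)+\theta(\alpha').\tag{2}$$
Attractiveness is preserved under enlarging the scope and under sums. The function $h$ defines an attractive term for any other label group as well.

**Lemma 3.** *Let $S$ be a set of nodes in a graph with only attractive edges. For $\alpha\in\Lambda^S$, let $\theta(\alpha)$ be the least cost of the edges cut by a labeling that extends $\alpha$. Then $\theta$ is attractive.*

*Proof.* Let $h(\pi)$ be the least cost of an edge set whose removal disconnects all pairs separated by $\pi$. Taking unions proves (1). The edges cut by an extension of $\alpha$ form such a set for $\pi(\alpha)$. Conversely, after removing such a set, $\alpha$ extends to a labeling that is constant on each component. Thus $\theta(\alpha)=h(\pi(\alpha))$. □

## 4. Labelings on Surfaces

In this section, we minimize sums of terms on a surface that are arbitrary near one node and attractive elsewhere.

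Surfaces are closed and connected. A *triangulation* is an embedded graph, possibly with parallel edges, in which every face is a disk bounded by a cycle of length three. Each edge then lies on two distinct faces.

Every loopless embedded graph with at least one edge can be *completed* to a triangulation as follows. Join its components by edges inside faces, and replace the faces that are not disks by disks. In every non-triangular face, add a node and join it to each corner. This keeps all triangular disk faces and does not increase the Euler genus.

**Definition 4.** A *surface instance* of genus $g$ and radius $r$ consists of a triangulation $T$ of Euler genus $g$ with face set $F$, a node $o$, a group $\Gamma=\mathbb Z_2^q$, and a term $\theta_f$ with scope $V(f)$ for every $f\in F$. Let $Z$ be the set of nodes at distance at most $r$ from $o$, and let $F_Z$ be the set of faces that meet $Z$. We require $\theta_f$ to be attractive for all $f\notin F_Z$. The task is to minimize $\sum_f\theta_f(\varphi|_{V(f)})$ over all $\Gamma$-labelings $\varphi$.

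We assume that the minimum is finite. Let $T$ have $n$ nodes and $m$ edges, so that $n-m+|F|=2-g$. A *$Z$-edge* is an edge with an end in $Z$. Both its faces belong to $F_Z$. Since $Z$ is connected, walking around its nodes shows:

(∗) Any two faces of $F_Z$ are linked by a sequence of faces in which consecutive faces share a $Z$-edge.

### 4.1. Configurations

A *configuration* $\alpha=(\alpha_f)_{f\in F}$ labels each face separately, by $\alpha_f\in\Gamma^{V(f)}$. We express its consistency by linear equations.

The cycle space of $T$ over $\mathbb Z_2$ has dimension $m-n+1$. The face boundaries span a subspace of dimension $|F|-1$, hence of codimension $g$. Choose elements $C_1,\dots,C_g$ that span the cycle space together with the face boundaries. For every edge $e$, name its two faces $f(e)$ and $f'(e)$. The *defect* $\sigma(\alpha)$ is the vector over $\Gamma$ with the coordinates
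$$\alpha_{f(e)}(u)+\alpha_{f(e)}(v)+\alpha_{f'(e)}(u)+\alpha_{f'(e)}(v)\quad\text{for each edge }e=uv,\tag{3}$$
$$\alpha_{f(e)}(z)+\alpha_{f'(e)}(z)\quad\text{for each edge $e$ and each end $z\in Z$ of $e$},\tag{4}$$
$$\sum_{e=uv\in C_j}\big(\alpha_{f(e)}(u)+\alpha_{f(e)}(v)\big)\quad\text{for }j=1,\dots,g.\tag{5}$$
The map $\sigma$ is additive. We say that the coordinates (3) and (4) *belong* to $e$.

For $P\subseteq F_Z$, a *$P$-configuration* is a configuration that vanishes on $F_Z\setminus P$. Its cost is
$$\operatorname{cost}_P(\alpha)=\sum_{f\in P\cup(F\setminus F_Z)}\theta_f(\alpha_f).$$
Let $\alpha$ be a $P$-configuration and $\alpha'$ a $P'$-configuration, with $P\cap P'=\emptyset$. Then (2) gives
$$\operatorname{cost}_{P\cup P'}(\alpha+\alpha')\le\operatorname{cost}_P(\alpha)+\operatorname{cost}_{P'}(\alpha').\tag{6}$$
This holds even if $\alpha$ and $\alpha'$ overlap outside $F_Z$. Therefore, the algorithm need not record which faces outside $F_Z$ a partial solution uses.

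**Lemma 4.** *From a configuration $\alpha$ with $\sigma(\alpha)=0$, a labeling of cost $\operatorname{cost}_{F_Z}(\alpha)$ can be computed in polynomial time.*

*Proof.* By (3), the two faces of an edge $e=uv$ agree on $\xi_e=\alpha_f(u)+\alpha_f(v)$. The values $\xi_e$ sum to zero around every face, and on every $C_j$ by (5). They thus sum to zero on every cycle. Summing along a spanning tree gives a labeling $\psi$ with $\xi_{uv}=\psi(u)+\psi(v)$ for all edges.

Consequently, $\alpha_f=\psi|_{V(f)}+\gamma_f$ for constants $\gamma_f\in\Gamma$. By (4) and (∗), all faces of $F_Z$ have the same constant $\gamma$. The labeling $\psi+\gamma$ agrees with $\alpha$ on $F_Z$. On any other face it differs from $\alpha$ by a constant, which does not affect an attractive term. □

### 4.2. Optimal Labelings

Given a labeling, call an edge *active* if it is cut or is a $Z$-edge. For $D\subseteq F$, let $\partial D$ be the set of edges with exactly one face in $D$. Put
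$$w=(g+1)(2r+3).$$

**Lemma 5.** *There are an optimal labeling and a rooted tree on $F$, with at most two children per face, that have the following property. For every face $f$, the set $D_f$ consisting of $f$ and its descendants has at most $w$ active edges in $\partial D_f$.*

*Proof.* Choose an optimal labeling $\varphi$ that cuts as few edges as possible. Let $Z'$ be the set of nodes at distance at most $r+1$ from $o$. It contains all nodes of the faces in $F_Z$.

We claim that every cluster $K$ of $\varphi$ meets $Z'$. Otherwise, give all of $K$ the label of a neighbor outside $K$. No edge becomes cut, and at least one edge ceases to be cut. The nodes of a face are pairwise adjacent, so the partition of every face can only become coarser. All affected faces have attractive terms. The new labeling is therefore optimal, contrary to the choice of $\varphi$.

From any node, walk inside its cluster until $Z'$ is first reached, and then along a shortest path to $o$. The first part has no active edge, so the walk has at most $r+1$ active edges. Let $B$ be a shortest path tree from $o$, where active edges have length one and all others length zero. Every fundamental cycle of $B$ has at most $2r+3$ active edges.

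For $\emptyset\ne D\subsetneq F$, the set $\partial D$ is a nonempty element of the cycle space, so it is not contained in $B$. Hence the dual graph has a spanning tree $B^*$ that avoids the edges of $B$. Exactly $m-(n-1)-(|F|-1)=g$ edges belong to neither tree. Root $B^*$ at a leaf. Then each face has at most two children.

The set $\partial D_f$ contains at most one edge of $B^*$, and thus at most $g+1$ edges outside $B$. It is the sum of the fundamental cycles of these edges, so it has at most $w$ active edges. □

### 4.3. Dynamic Program

The tree of Lemma 5 depends on the unknown optimum. We therefore search over all states that such a tree can produce.

A *state* is a pair $(P,s)$ of a set $P\subseteq F_Z$ and a defect vector $s$. An edge is *open* in this state if a nonzero coordinate of $s$ belongs to it, or if it is a $Z$-edge in $\partial P$. The state is *admissible* if at most $w$ edges are open. Algorithm 1 stores at most one $P$-configuration of defect $s$ under each admissible state $(P,s)$.

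> **Algorithm 1** Surface Labeling
>
> **input** a surface instance
>
> 1. Store the zero configuration under $(\emptyset,0)$.
> 2. Perform $|F|$ rounds. In each round, consider all pairs of entries $(P_1,\alpha_1)$, $(P_2,\alpha_2)$ present at its start, not necessarily distinct, all faces $f$, and all configurations $\eta$ that vanish outside $f$. If $P_1$, $P_2$ and $\{f\}\cap F_Z$ are pairwise disjoint:
>    - Let $P$ be their union, and let $\alpha=\alpha_1+\alpha_2+\eta$.
>    - If $(P,\sigma(\alpha))$ is admissible, and its entry is missing or costs more than $\operatorname{cost}_P(\alpha)$, store $\alpha$ there.
> 3. **return** the labeling that Lemma 4 gives for the entry of $(F_Z,0)$.

**Theorem 1.** *Algorithm 1 solves every surface instance of genus $g$ and radius $r$ with $(m|\Gamma|)^{\mathcal O((g+1)(r+1))}$ arithmetic operations.*

*Proof.* There are at most $(m+1)^w$ choices for the set of open edges. Given this set, $s$ has at most $3w+g$ free coordinates. By (∗), the $Z$-edges in $\partial P$ determine $P$ up to complementation in $F_Z$. So there are at most $(m+1)^w2^{w+1}|\Gamma|^{3w+g}$ admissible states, which gives the running time.

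Take $\varphi$ and the tree from Lemma 5. Let $\alpha^f$ agree with $\varphi$ on the faces of $D_f$ and vanish elsewhere, and put $P_f=D_f\cap F_Z$. Consider the state $(P_f,\sigma(\alpha^f))$. An edge outside $\partial D_f$ is not open, because its two faces are treated alike. An inactive edge in $\partial D_f$ is not open either: it is not a $Z$-edge, and its coordinate (3) vanishes because it is not cut. Hence the state is admissible.

We claim that after $i$ rounds, for every face $f$ of height less than $i$, this state has an entry of cost at most
$$\sum_{f'\in D_f}\theta_{f'}(\varphi|_{V(f')}).$$
Indeed, round $i$ combines the entries for the children of $f$ with the configuration $\eta$ that equals $\varphi$ on $f$. For a missing child it uses the entry of $(\emptyset,0)$, whose cost is at most zero. The result has the required state since $\sigma$ is additive. It has the required cost by (6) and induction.

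For the root, $D_f=F$ and the state is $(F_Z,0)$. Here the coordinates (5) vanish because all degrees in $C_j$ are even. The final entry thus costs no more than $\varphi$, and Lemma 4 turns it into an optimal labeling. □

**Corollary 1.** *Let a connected graph $G$ be given with a cellular embedding of Euler genus $g$ and with $k\ge1$ of its faces. Suppose every repulsive edge has an end within distance $r$ of a node on these faces. Then (P) can be solved with $|V|^{\mathcal O((g+k)(r+1))}$ arithmetic operations.*

*Proof.* In each of the $k$ faces, add a node adjacent to all nodes of the face. Join these $k$ nodes to a new node $o$, using at most $k$ handles, and complete to a triangulation. Choose $\Gamma$ with $|V|\le|\Gamma|\le2|V|$, so that every multicut of $G$ arises from a labeling. Charge the cost of each edge of $G$ to one of its faces. This is a surface instance of genus at most $g+2k$ and radius $r+2$. □

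## 5. Excluded Signed Minors

In this section, we reduce (P) to surface instances. Call a node *marked* if it has a repulsive edge. The *cone* $\hat G$ is obtained from $G$ by adding a node $a$ adjacent to all marked nodes. We first show that, after the reduction of Lemma 1, excluding $J$ and $Q$ from $G$ excludes an apex graph from $\hat G$.

### 5.1. Marked Grids

A *marked $b$-grid* is a model of the $b\times b$ grid in which every branch set contains a marked node. If the side length of a grid is a multiple of $s$, we divide it into $s\times s$ subgrids. The union of the branch sets of such a subgrid is a *cell*.

**Lemma 6.** *Let $s\ge3$. Suppose $G$ is 2-connected, has no $J_s$ minor, and has an attractive edge at every node. If $G$ has a marked $(2k+1)s$-grid, then every signed $k\times k$ grid is a signed minor of $G$.*

*Proof.* Since $G$ is connected, we may enlarge the branch sets until they cover $V$. Represent the node $(i,j)$ of the signed grid by the cell in position $(2i,2j)$. Each edge of the signed grid then has its own cell $X$, lying between the cells $Y$ and $Y'$ of its ends. Choose $p,p'\in X$ in distinct branch sets such that $p$ has a neighbor in $Y$ and $p'$ has a neighbor in $Y'$.

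The set $V\setminus X$ is connected. If it were adjacent to all branch sets in $X$, then $G$ would have a $J_s$ minor. So some branch set $B\subseteq X$ has all its neighbors in $X$. By assumption, there is an edge $vv'$ of the required sign with $v\in B$. Then $v'\in X$.

We claim that $G[X]$ has two disjoint paths from $\{p,p'\}$ to $\{v,v'\}$. Otherwise, by Menger's theorem, one node $z\in X$ meets all such paths. Let $B_z$ be its branch set. The $s\times s$ grid is 2-connected, so all other branch sets of $X$ lie in one component $M$ of $G[X]-z$. This component contains $p$ or $p'$, and hence neither $v$ nor $v'$. Thus $v,v'\in B_z$, and $B_z=B$.

One of $v,v'$ differs from $z$ and lies in a component $C\ne M$ of $G[X]-z$. As $C\subseteq B$, it has no neighbor outside $X$. So $z$ is a cut node of $G$, a contradiction.

Add the path starting at $p$ to the branch set containing $Y$, and the other path to the one containing $Y'$. These sets are now joined by $vv'$. Doing so for every edge gives the required model. □

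**Lemma 7.** *Let $b\ge2$. If $G$ has neither a $J_s$ minor nor a marked $b$-grid, then $\hat G$ has no $J_{bs}$ minor.*

*Proof.* Suppose $\hat G$ has such a model, and let $U$ be the branch set of the apex. If $a\notin U$, then some cell avoids $a$. Together with $U$ it gives a $J_s$ minor of $G$. So $a\in U$.

Every component of $G[U\setminus\{a\}]$ contains a marked node. Every branch set of the grid contains a marked node or is adjacent to such a component. Fix a cell $X$. Let $Y$ be the union of all other cells and of all components adjacent to them. Then $Y$ is connected in $G$. As $G$ has no $J_s$ minor, some branch set in $X$ is not adjacent to $Y$.

Hence $X$ contains a marked node, or is adjacent to a component that is adjacent to no other cell. In the latter case, add this component to $X$. The resulting $b^2$ sets form a marked $b$-grid, a contradiction. □

### 5.2. Almost Embedded Pieces

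**Definition 5.** A simple graph $H$ is an *$\ell$-piece* if there is a set $A$ of at most $\ell$ nodes such that $H-A=H_0\cup H_1\cup\dots\cup H_k$ with $k\le\ell$, and the following hold.

1. The graph $H_0$ is embedded in a surface of Euler genus at most $\ell$. Every triangle of $H_0$ bounds a face that is a disk.
2. The *vortices* $H_1,\dots,H_k$ are pairwise disjoint. Each $H_i$ shares with $H_0$ exactly a sequence of *boundary nodes*. It has a path decomposition with one bag $X_v\ni v$ of size at most $\ell$ for each boundary node $v$, in the order of this sequence.
3. There are disjoint closed disks, one per vortex, each meeting $H_0$ exactly in the boundary nodes of its vortex. These lie on the boundary of the disk, in order.
4. All neighbors of nodes of $A$ lie in $A$ or in vortices.

Counting edges separately in the surface, in the vortices and at $A$ shows that every subgraph of an $\ell$-piece has a node of degree at most some $d=d(\ell)$. In particular, cliques have at most $d+1$ nodes.

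The next lemma is Theorem 12 of Dvořák & Thomas (2014) for an excluded apex graph, together with their subsequent remark on its computation.

**Lemma 8** (Dvořák & Thomas (2014))**.** *For every apex graph $J$ there is an $\ell\ge1$ such that every graph without a $J$ minor is a clique-sum of $\ell$-pieces. The pieces and their embeddings can be found in polynomial time.*

Thus the graph has a tree decomposition whose bags are the node sets of $\ell$-pieces $H^t$. Each piece contains the edges induced by its bag, and adjacent bags intersect in a clique of both pieces.

**Lemma 9.** *Fix $\ell$, $\omega$ and $\Lambda=\mathbb Z_2^q$ with $q\ge2$. Suppose we are given an $\ell$-piece $H$ with its embedding, prescribed labels on a set $W_0$ of at most $\omega$ nodes, and terms whose scopes are cliques of $H$. Suppose each term is attractive or has its scope in the closed neighborhood of $W_0$. Then the sum of the terms can be minimized over $\Lambda$-labelings in polynomial time.*

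*Proof.* If $H_0$ is empty, then $V(H)=A$ and we enumerate. Otherwise, we construct surface instances of bounded genus and radius 3.

*Fixing labels.* Let $W$ consist of $W_0$, $A$ and $\min\{4,|V(H_0)|\}$ nodes of $H_0$. We try all of the boundedly many labelings of $W$ that respect the prescription. Substitute these labels into the terms, and set aside terms that become constant. No scope meets $W$ any more. The nodes of $W\setminus A$ stay in the graph, with irrelevant labels.

Let $Y$ be the set of nodes of $H-A$ that lie in a vortex, or have a neighbor in a vortex or in $W$. Put $Y_0=Y\cap V(H_0)$.

Consider a term whose remaining scope is not contained in $Y$. Its original scope is a clique, so it contains no node of $W$ or of a vortex. It is therefore a clique of $H_0$. It is not contained in the closed neighborhood of $W_0$, so the term is attractive.

This clique has at most three nodes. Indeed, the four triangles of a $K_4$ in $H_0$ bound faces that together form a sphere. This sphere is the whole surface, so $H_0=K_4$ and $V(H_0)\subseteq W$. Hence the scope is a node, an edge, or the boundary of a triangular face incident with no boundary node and no node of $W$.

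*The triangulation.* In the disk of each vortex, join consecutive boundary nodes by edges, and add a center adjacent to all of them. Call the resulting graph $H_0'$. Place a node $o$ on a new sphere. Join it to every center and to every node of $W\cap V(H_0)$, each time through a tube attached to a face at that node. Complete to a triangulation $T$.

The Euler genus of $T$ is at most $\ell+2(\ell+|W|)$, and the triangular faces identified above are untouched. All edges of $H$ at a non-boundary node of $H_0$ belong to $H_0$. Hence every node of $Y_0$ is within distance 3 of $o$.

*Storing labels.* Order $Y$ so that every node has at most $d$ later neighbors in $H[Y]$. Let $L(u)$ consist of $u$ and these neighbors. For the non-boundary nodes $v\in Y_0$, put $X_v=\{v\}$. For all $v\in Y_0$, define
$$M(v)=\bigcup_{u\in X_v}L(u).$$
Then $v\in M(v)$ and $|M(v)|\le p:=\ell(d+1)$. Every clique of $H[Y]$ lies in $L(u)$ for its first node $u$, and thus in some $M(v)$.

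For each $y\in Y$, the set $\{v\in Y_0\mid y\in M(v)\}$ is nonempty and connected in $H_0'$. To see this, let $I(u)=\{v\in Y_0\mid u\in X_v\}$ for $u\in Y$. This is a single node or a nonempty interval of boundary nodes, so it is connected. The set in question is the union of $I(y)$ and of sets $I(u)$ for some neighbors $u$ of $y$. If $uy$ is an edge of a vortex, then $I(u)$ meets $I(y)$. Otherwise, $uy$ is an edge of $H_0$ that joins the two sets.

*The terms.* Let $\Gamma=\Lambda^p$. We read the $\Gamma$-label of $v\in Y_0$ as a list of $\Lambda$-labels for $M(v)$, with $v$ in the first position and surplus positions ignored. We introduce four kinds of terms.

1. Each edge $uv$ of $H_0'[Y_0]$ costs zero if the two lists agree on $M(u)\cap M(v)$, and $\infty$ otherwise.
2. A given term with scope in $Y$ is evaluated on the list of one node $v$ for which $M(v)$ contains the scope.
3. A given term whose scope meets both $Y$ and its complement is evaluated on first coordinates.
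4. A given term whose scope avoids $Y$ is replaced by the attractive term over $\Gamma$ with the same function $h$. This function can be read off the given term, because the scope has at most three nodes and $|\Lambda|\ge4$.

Add each term to one face of $T$ that contains its scope. The scopes of the first three kinds meet $Y_0$, so this is a surface instance of radius 3.

A $\Lambda$-labeling of $H-A$ gives a $\Gamma$-labeling of equal cost. Write the correct lists on $Y_0$, pad the labels of the other nodes of $H_0$ with zeros, and label the new nodes arbitrarily.

Conversely, take a $\Gamma$-labeling of finite cost. By the connectivity shown above, its lists define a single $\Lambda$-labeling of $Y$. On $Y_0$ this labeling consists of the first coordinates, and we extend it to $H_0$ in the same way. Terms of the second and third kind keep their values. Terms of the fourth kind do not increase, since passing to first coordinates coarsens partitions.

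The two minima are thus equal, and Theorem 1 applies. □

### 5.3. Exact Solution

**Theorem 2.** *For every apex graph $J$ and every planar signed graph $Q$, problem (P) can be solved in polynomial time on all instances that have no $J$ minor and no signed minor $Q$.*

*Proof.* Choose $s\ge3$ such that $J$ is a minor of $J_s$. Choose $k$ such that $Q$ is a signed minor of a signed $k\times k$ grid, and put $b=(2k+1)s$. By Lemma 1, we may assume that $G$ is 2-connected and has an attractive edge at every node. By Lemma 6, it has no marked $b$-grid. By Lemma 7, the cone $\hat G$ has no $J_{bs}$ minor.

Decompose $\hat G$ by Lemma 8, and root the decomposition at a bag that contains $a$. Let $S_t$ be the intersection of bag $t$ with its parent, or $\emptyset$ for the root. This set is a clique of $H^t$ and thus has bounded size.

Assign each attractive edge of $G$ to a bag containing its ends. Assign each repulsive edge $uv$ to a bag containing $\{a,u,v\}$, which exists because this set is a clique of $\hat G$. The edges at $a$ carry no cost.

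Take $\Lambda$ from Lemma 2. For $\alpha\in\Lambda^{S_t}$, let $\tau_t(\alpha)$ be the least cost of the cut edges assigned to the subtree of $t$, over all labelings that extend $\alpha$. The value at the root is the optimum of (P).

The subtrees of the children of $t$ interact only through bag $t$. So $\tau_t(\alpha)$ is the minimum, over labelings of $H^t$ that extend $\alpha$, of the sum of the edge terms assigned to $t$ and the tables $\tau_{t'}$ of its children. All these scopes are cliques of $H^t$. We verify the assumption of Lemma 9 for $W_0=S_t\cup(\{a\}\cap V(H^t))$.

- Attractive edges give attractive terms.
- If a repulsive edge is assigned to $t$, then $a\in W_0$, and both ends are adjacent to $a$.
- If a repulsive edge is assigned to the subtree of a child $t'$, then $a$ occurs both in that subtree and at the root. Hence $a\in S_{t'}$, and this clique lies in the closed neighborhood of $a\in W_0$.
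- The table of any other child is attractive by Lemma 3.

We can therefore compute all tables from the leaves upward by Lemma 9, trying all labelings of $W_0$. Tracing back the minimizers gives an optimal multicut. All finite numbers involved are sums of polynomially many edge costs, so their encoding lengths are polynomial. □

**Corollary 2.** *Let $\mathcal C$ be a class of signed graphs that is closed under signed minors and whose members exclude a fixed apex graph as a minor. If $\mathcal C$ contains all planar signed graphs, then (P) is NP-hard on $\mathcal C$. Otherwise, it is solvable in polynomial time on $\mathcal C$.*

*Proof.* The first case is the hardness of the planar problem (Voice et al., 2012; Bachrach et al., 2013). In the second case, a planar signed graph $Q\notin\mathcal C$ is a signed minor of no member of $\mathcal C$, and Theorem 2 applies. □

**Lemma 10.**

*(i) There is a planar signed graph $Q$ such that (P) is NP-hard on general graphs without a signed minor $Q$.*

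*(ii) Unless FPT = W[1], no algorithm solves the instances of Theorem 2 of encoding length $N$ in time $\kappa(J,Q)\,N^{\mathcal O(1)}$, with $\kappa$ computable and the exponent independent of $J$ and $Q$.*

*Proof.* Take an instance of multiway cut with $k$ terminals. Delete the edges between terminals, which every solution cuts. Join all pairs of terminals by repulsive edges whose absolute cost exceeds the total attractive cost. Optimal multicuts then yield optimal multiway cuts. The signed graph has fewer than $k^2$ repulsive edges, so it excludes the path of $k^2$ repulsive edges.

Multiway cut is NP-hard for $k=3$ (Dahlhaus et al., 1994), which proves (i). On planar graphs it is W[1]-hard with parameter $k$ (Marx, 2012). In that case, the constructed graph has Euler genus at most $k^2$. By Euler's formula, it excludes the apex graph $K_{3,2k^2+3}$. This proves (ii). □

## 6. Partial Optimality

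In this section, $G$ is arbitrary. A value $\beta\in\{0,1\}$ is *persistent* for an edge $f$ if $x_f=\beta$ in some optimal solution. The condition below is proved by composing a cut mapping with join mappings, as in Lange et al. (2019). Theorem 2 allows it to be evaluated exactly on subgraphs of unbounded treewidth.

Let $U\subseteq V$, and let $f$ be an edge of $G[U]$. For a multicut $y$ of $G[U]$, write $c(y)$ for its cost. Let $\mu_\beta$ be the least cost of such a multicut with $y_f=\beta$.

Partition $V$ into sets $V_u\ni u$, one for each $u\in U$, and a possibly empty rest $V_0$. Let $D$ be the set of edges outside $G[U]$ that join distinct sets of this partition. Let $D_y\subseteq D$ consist of those edges that join sets $V_u$ and $V_v$ with $u$ and $v$ in the same cluster of $y$.

**Theorem 3.** *Let $y$ be a multicut of $G[U]$ with $y_f=\beta$. If*
$$\mu_{1-\beta}\ \ge\ c(y)+\sum_{e\in D\cap E^+}c_e+\sum_{e\in D_y\cap E^-}|c_e|,\tag{7}$$
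*then $\beta$ is persistent for $f$. Further, fix an apex graph $J$ and a planar signed graph $Q$.*

*(i) If $G[U]$ has no $J$ minor and no signed minor $Q$, then (7) can be checked in polynomial time, given $U$, $y$ and the partition.*

*(ii) If $G$ itself has this property, then every persistent value satisfies (7) for $U=V$ and a multicut $y$ that can be found in polynomial time.*

*Proof.* Suppose $x$ is optimal and $x_f=1-\beta$. Intersect its clusters with the sets of the partition. Then, for each cluster of $y$, unite the resulting parts that contain its nodes. Let $x'$ be the multicut of this new partition.

In each $V_u$, only the part containing $u$ takes part in a union. So $x'$ agrees with $x$ inside every $V_u$ and inside $V_0$. On $G[U]$ it equals $y$, whereas $x$ costs at least $\mu_{1-\beta}$ there. All edges of $D\setminus D_y$ are cut by $x'$, so the cost on $D$ increases by at most the two sums in (7). Thus $x'$ is optimal, and $x'_f=\beta$.

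For (i), replace $c_f$ by $1+\sum_e|c_e|$ or by the negative of this number. This forces the value 0 or 1 on $f$, respectively, and changes at most one sign. The modified subgraph therefore excludes the disjoint union of two copies of $Q$, which is planar. Theorem 2 gives $\mu_0$ and $\mu_1$, together with minimizers.

For (ii), let $U=V$, and let $y$ attain $\mu_\beta$. Then $D=\emptyset$, and (7) reads $\mu_{1-\beta}\ge\mu_\beta$. This is equivalent to persistency. □

**Special cases.** Let $f=uv$ and $U=\{u,v\}$, and let $(V_u,V_v)$ be a cut of $G$. For $\beta=0$, condition (7) becomes $c_f\ge\sum_{e\in D}|c_e|$. For $\beta=1$, it becomes $-c_f\ge\sum_{e\in D\cap E^+}c_e$. These are the dominant attractive and dominant repulsive edges of Lange et al. (2018).

## 7. Conclusion

Among apex-minor-free graphs, excluding any one planar signed minor makes weighted correlation clustering solvable in polynomial time. Unless P = NP, this accounts for all tractable signed-minor-closed classes of such graphs. On these classes, all persistent values can be determined in polynomial time as well. We leave open the classification for classes whose underlying graphs include all apex graphs, and the best exponent for a given excluded signed minor.
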